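# A SHORT CONVERGENCE PROOF FOR THE MODIFIED PROJECTION-TYPE METHODS OF SOLODOV AND TSENG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Tseng showed that their modified projection method with backtracking converges to a solution of any solvable variational inequality in $\Re^n$ whose mapping $F$ is monotone and continuous. They also showed that the convergence is R-linear if a local error bound holds and $F$ is Lipschitz continuous near the solution set. We give a short, self-contained proof of this theorem. On a bounded set where the natural residual stays away from zero, continuity alone supplies the one inequality for which Lipschitz continuity would be used. That inequality yields termination of the backtracking, convergence, and the rate, with no separate analysis of vanishing stepsizes. The corresponding theorems for affine monotone $F$ are also proved.

**Key words.** Monotone variational inequalities, projection-type methods, backtracking, error bound, linear convergence.

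**AMS subject classifications.** 65K15, 90C25, 90C33

## 1. Introduction.

Let $X\subseteq\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$ be monotone and continuous. The variational inequality problem asks for a point $x^*\in X$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\forall y\in X. \tag{1}$$

Its solution set $S$ is the zero set of the continuous function

$$r(x)=x-[x-F(x)]^+,$$

where $[\cdot]^+$ is the Euclidean projection onto $X$. The *local error bound* is said to hold if there are $\mu,\delta>0$ such that

$$\operatorname{dist}(x,S)\le\mu\|r(x)\|\quad\text{whenever }\|r(x)\|\le\delta. \tag{2}$$

Solodov and Tseng [11] introduced a family of methods for (1) that move along a corrected and scaled projection direction. Related methods are due to He [6] for affine $F$ and to Sun [12] for continuous pseudomonotone $F$. The main theorem of [11], its Theorem 3.2, concerns a method that selects the projection stepsize $\alpha_i$ by backtracking. If $S\neq\emptyset$, the iterates converge to a point of $S$. If, in addition, (2) holds and $F$ is Lipschitz continuous near $S$, they converge R-linearly.

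The difficulty lies in the backtracking, which [11] analyzes three times. Termination is proved by separate arguments for feasible and infeasible iterates. Convergence is proved by separate arguments for $\lim\alpha_i>0$ and $\lim\alpha_i=0$. The second of these needs a locally uniform version of the termination argument, which is only indicated there. The rate then requires its own lower bound on $\alpha_i$.

Later work has streamlined the other parts of the analysis. Solodov [10] gave a common framework for rates under error bounds. Giselsson [5] and Bùi and Combettes [2] treat methods of this kind as relaxed projections onto halfspaces. However, [5] assumes Lipschitz continuous kernels, and [2] assumes an abstract limit condition, so neither settles the backtracking for a merely continuous $F$. Recent analyses of related methods for such $F$ still divide into cases according to whether the stepsizes tend to zero [8, 14].

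In this paper we analyze the backtracking once. We use a single inequality, (14) below, which is obvious where $F$ is Lipschitz continuous. It also holds for every continuous $F$ on bounded sets where $\|r\|$ is bounded away from zero. It makes the backtracking terminate and makes each step at least a fixed multiple of the residual. Since the steps tend to zero, the residuals cannot stay away from zero, and convergence follows. The same estimate of the step gives the rate.

The ingredients have precedents. Lemma 2.1 collects standard facts about Fejér monotone sequences (see [1, 10]), and Lemma 3.1 is a weak form of [4, Lemma 1]. That a uniformly continuous map on a convex set is Lipschitz up to an additive error was noted by Vanderbei [13], and this is used with a fixed error in [14]. Matching such an error to a target accuracy is the idea behind Nesterov's universal methods [9]. The closest argument we know is that of Johnstone and Eckstein [7]. They use uniform continuity to bound from below the stepsize of an unprojected forward step when a residual is not small. Our contribution is to put this idea in a form that covers the projected step and proves all parts of the theorem together. The theorems themselves belong to [11], but no result of that paper is used in our proofs.

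In §2 we prove the Fejér lemma and apply it to affine $F$. In §3 we prove the main theorem and deduce its fixed-stepsize version. In §4 we note two by-products of the proof.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $P$ is a symmetric positive definite matrix, and $\|x\|_P=(x^TPx)^{1/2}$. R-linear convergence means that the error is $O(\zeta^i)$ for some $\zeta\in(0,1)$. We use the nonexpansiveness of the projection and the inequality

$$([w]^+-y)^T(w-[w]^+)\ge0\quad\forall w\in\Re^n,\ \forall y\in X. \tag{3}$$

If an iterate lies in $S$, the method is understood to stay there, and all our conclusions are trivial. The proofs therefore assume that this never happens.

## 2. Convergence for F Affine.

The methods of this section and the next have the form

$$x^{i+1}=x^i-\gamma_iP^{-1}d^i,\qquad \gamma_i=\theta\,t_i\,\|P^{-1/2}d^i\|^{-2}, \tag{4}$$

with $\theta\in(0,2)$, a direction $d^i$, and a scalar $t_i>0$. The length of the step is

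$$s_i:=\|x^{i+1}-x^i\|_P=\theta\,t_i\,\|P^{-1/2}d^i\|^{-1}. \tag{5}$$

We begin with the part of the argument common to both.

**LEMMA 2.1.** *Assume that $F$ is continuous, $S\ne\emptyset$, and $\{x^i\}$ is generated by (4) with*

$$(x^i-x^*)^Td^i\ge t_i>0\quad\forall x^*\in S,\ \forall i. \tag{6}$$

(a) *The sequence $\{x^i\}$ is bounded and $s_i\to0$.*

(b) *If $\inf_i\|r(x^i)\|=0$, then $\{x^i\}$ converges to a point of $S$.*

(c) *If there is a $c>0$ such that $s_i\ge c\|r(x^i)\|$ for all large $i$, then $\{x^i\}$ converges to a point of $S$, and it does so R-linearly if (2) holds.*

*Proof.* Let $\tau=2/\theta-1>0$. Since $\gamma_it_i=s_i^2/\theta$, we get from (4) and (6), for every $x^*\in S$,

$$\|x^{i+1}-x^*\|_P^2=\|x^i-x^*\|_P^2-2\gamma_i(x^i-x^*)^Td^i+s_i^2\le\|x^i-x^*\|_P^2-\tau s_i^2. \tag{7}$$

This proves (a). In case (b), the compact closure of $\{x^i\}$ contains a zero $x^\infty$ of $r$. The numbers $\|x^i-x^\infty\|_P$ have infimum zero and are nonincreasing by (7), so $x^i\to x^\infty$.

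In case (c), part (a) gives $r(x^i)\to0$, so $x^i\to x^\infty\in S$ by (b). Let $y^i$ be a point of $S$ nearest to $x^i$ in $\|\cdot\|_P$, and let $D_i=\|x^i-y^i\|_P$. Under (2), we have $s_i\ge c'D_i$ for large $i$, where $c'=c/(\mu\|P\|^{1/2})$. For such $i$, (7) with $x^*=y^i$ yields

$$D_{i+1}^2\le(1-\tau c'^2)D_i^2.$$

By (7) again, $\|x^\infty-y^i\|_P\le D_i$. Hence $\|x^i-x^\infty\|_P\le2D_i$, and the convergence is R-linear. □

Now let $F(x)=Mx+q$, where $M$ is positive semidefinite and possibly asymmetric. The following method is [11, Algorithm 2.2]. For $B=I$ it has $x^i-z^i=r(x^i)$ and becomes [11, Algorithm 2.1].

**ALGORITHM 2.1.** *Fix $P$, $x^0\in\Re^n$, $\theta\in(0,2)$, and a positive definite, possibly asymmetric, matrix $B$. Given $x^i$, let $z^i$ solve*

$$z^i=[z^i+B(x^i-z^i)-F(x^i)]^+, \tag{8}$$

*and apply (4) with $d^i=(B+M^T)(x^i-z^i)$ and $t_i=(x^i-z^i)^TB(x^i-z^i)$.*

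**THEOREM 2.1** ([11, Theorems 2.1 and 2.2]). *Let $F(x)=Mx+q$ with $M$ positive semidefinite, and let $S\neq\emptyset$. Then the iterates of Algorithm 2.1 converge to a point of $S$. If (2) holds, they converge R-linearly.*

*Proof.* Fix $i$ and $x^*\in S$, and put $u=x^i-z^i$ and $e=x^i-x^*$. By (8) and nonexpansiveness,

$$\|r(x^i)\|\le\|u\|+\|z^i-[x^i-F(x^i)]^+\|\le(1+\|B-I\|)\|u\|. \tag{9}$$

Thus $u\ne0$, and $t_i\ge b\|u\|^2>0$, where $b$ is the least eigenvalue of $(B+B^T)/2$.

By (3) and (8), $(z^i-x^*)^T(Bu-F(x^i))\ge0$. Adding (1) with $y=z^i$ gives $(e-u)^T(Bu-Me)\ge0$, that is,

$$e^Td^i\ge u^TBu+e^TMe\ge t_i.$$

This is (6). Finally, (5) gives $s_i\ge\theta b\|u\|/\|P^{-1/2}(B+M^T)\|$, so by (9) the hypothesis of Lemma 2.1(c) holds. □

## 3. Convergence for F Non-Affine.

We turn to general monotone continuous $F$ and write

$$z(x,\alpha)=[x-\alpha F(x)]^+.$$

The following method is [11, Algorithm 3.2].

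**ALGORITHM 3.1.** *Fix $P$, $x^0\in\Re^n$, $\alpha_{-1}>0$, $\theta\in(0,2)$, and $\rho,\beta\in(0,1)$. Given $x^i$ and $\alpha_{i-1}$, let $\alpha_i$ be the first of the trial values $\alpha=\alpha_{i-1},\ \beta\alpha_{i-1},\ \beta^2\alpha_{i-1},\dots$ for which $z=z(x^i,\alpha)$ satisfies*

$$\alpha(x^i-z)^T(F(x^i)-F(z))\le(1-\rho)\|x^i-z\|^2. \tag{10}$$

*Set $z^i=z(x^i,\alpha_i)$ and apply (4) with*

$$d^i=x^i-z^i-\alpha_iF(x^i)+\alpha_iF(z^i),\qquad t_i=\rho\|x^i-z^i\|^2. \tag{11}$$

All trial values lie in $(0,\alpha_{-1}]$. Put $\kappa=1+\alpha_{-1}$. We first compare the trial displacement with the residual.

**LEMMA 3.1.** *For $x\in\Re^n$, $\alpha\in(0,\alpha_{-1}]$, and $z=z(x,\alpha)$,*

$$\frac{\alpha}{\kappa}\|r(x)\|\le\|x-z\|\le\kappa\|r(x)\|. \tag{12}$$

*Proof.* Put $u=x-z$ and $v=r(x)$. Apply (3) to each of the projections $x-u$ and $x-v$, with the other as $y$. This gives $(v-u)^T(u-\alpha F(x))\ge0$ and $(u-v)^T(v-F(x))\ge0$. Adding $\alpha$ times the second inequality to the first, we obtain

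$$\|u\|^2+\alpha\|v\|^2\le(1+\alpha)u^Tv\le\kappa\|u\|\|v\|. \tag{13}$$

Dropping either term on the left gives (12). □

For $L>0$, call a point $x$ *$L$-regular* if, for every $\alpha\in(0,\alpha_{-1}]$, the point $z=z(x,\alpha)$ satisfies

$$\alpha\|F(x)-F(z)\|\le\max\{\alpha L,\,1-\rho\}\,\|x-z\|. \tag{14}$$

With only the first entry in the maximum, this would be a Lipschitz condition. The second entry is harmless, because (10) tolerates it. Its presence lets us obtain (14) from continuity.

**LEMMA 3.2.** *Let $F$ be continuous, and let $C$ be a nonempty bounded set on which $\|r\|\ge\epsilon>0$. Then there is an $L>0$ such that every point of $C$ is $L$-regular.*

*Proof.* By (12), some compact set $K$ contains all $x\in C$ and all $z=z(x,\alpha)$ with $x\in C$ and $\alpha\in(0,\alpha_{-1}]$. By uniform continuity, there is an $\eta>0$ such that $F$ differs by at most $(1-\rho)\epsilon/\kappa$ at any two points of $K$ within distance $\eta$. Choose $L>0$ with $L\eta\ge2\max_K\|F\|$.

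If $\|x-z\|\ge\eta$, then $\|F(x)-F(z)\|\le L\|x-z\|$. Otherwise, by (12),

$$\alpha\|F(x)-F(z)\|\le(1-\rho)\frac{\alpha}{\kappa}\|r(x)\|\le(1-\rho)\|x-z\|.\qquad\square$$

We can now prove the main theorem.

**THEOREM 3.1** ([11, Theorem 3.2]). *Let $F$ be monotone and continuous, and let $S\ne\emptyset$. Then Algorithm 3.1 is well defined and its iterates converge to a point of $S$. If, moreover, (2) holds and $F$ is Lipschitz continuous on $\{x\mid\operatorname{dist}(x,S)\le\epsilon_0\}$ for some $\epsilon_0>0$, they converge R-linearly.*

*Proof.* At an $L$-regular iterate, (14) and the Cauchy–Schwarz inequality show that

$$\text{every trial value }\alpha\le(1-\rho)/L\text{ satisfies (10).} \tag{15}$$

Lemma 3.2 with $C=\{x^i\}$ therefore shows that the backtracking terminates. Also $t_i>0$ by (12).

Next we verify (6), which also shows that $d^i\neq0$. For $x^*\in S$,

$$(z^i-x^*)^Td^i=(z^i-x^*)^T(x^i-\alpha_iF(x^i)-z^i)+\alpha_i(z^i-x^*)^TF(z^i)\ge0. \tag{16}$$

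Here the first term is nonnegative by (3), and the second by monotonicity and (1). The test (10) says exactly that $(x^i-z^i)^Td^i\ge t_i$. Adding the two inequalities gives (6), so Lemma 2.1 applies.

Now suppose that, for some $k$ and $L$, the iterates $x^i$ with $i\ge k$ are all $L$-regular. By (15), for $i\geq k$ either $\alpha_i=\alpha_{i-1}$ or the rejected value $\alpha_i/\beta$ exceeds $(1-\rho)/L$. Hence $\alpha_i\ge a:=\min\{\alpha_{k-1},\beta(1-\rho)/L\}$. By (11) and (14), $\|d^i\|\le(2+\alpha_iL)\|x^i-z^i\|$. Thus (5) and (12) give

$$s_i\ge\frac{\theta\rho\,\|x^i-z^i\|}{\|P^{-1/2}\|\,(2+\alpha_iL)}\ge\frac{\theta\rho\,\|r(x^i)\|}{\kappa\|P^{-1/2}\|\,(L+2/a)}\qquad\forall i\ge k. \tag{17}$$

Both conclusions follow from this estimate.

If $\inf_i\|r(x^i)\|$ were positive, Lemma 3.2 with $C=\{x^0,x^1,\dots\}$ would give (17) with $k=0$, contradicting $s_i\to0$. So the infimum is zero, and $x^i\to x^\infty\in S$ by Lemma 2.1(b).

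Finally, assume the additional hypotheses, and let $L>0$ be a Lipschitz constant of $F$ on the given set. Since $r(x^i)\to0$, (12) shows that for large $i$ the point $x^i$ and all $z(x^i,\alpha)$ with $\alpha\in(0,\alpha_{-1}]$ lie within $\epsilon_0$ of $x^\infty$. These iterates are $L$-regular, so (17) holds for some $k$, and Lemma 2.1(c) gives R-linear convergence. □

The fixed-stepsize result [11, Theorem 3.1] is a special case. There $F$ is monotone and Lipschitz continuous, and $\lambda\ge0$ satisfies $(x-z)^T(F(x)-F(z))\le\lambda\|x-z\|^2$ for all $x,z$. The method uses a constant $\alpha>0$ with $\alpha\lambda<1$, and it has $\bar\theta(1-\alpha\lambda)$ in place of $\theta\rho$, where $\bar\theta\in(0,2)$. Take

$$\alpha_{-1}=\alpha,\qquad \tfrac12\bar\theta(1-\alpha\lambda)<\rho<1-\alpha\lambda,\qquad\theta=\bar\theta(1-\alpha\lambda)/\rho.$$

Then $\rho\in(0,1)$, $\theta\in(0,2)$, and (10) always accepts $\alpha$. Algorithm 3.1 therefore generates the same iterates as that method.

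## 4. Concluding Remarks.

In §3, monotonicity entered the proof of Theorem 3.1 only in (16), through the inequality $F(z)^T(z-x^*)\ge0$ for $z\in X$ and $x^*\in S$. The theorem thus holds with this inequality in place of monotonicity, and in particular for pseudomonotone $F$, the setting of [12].

The proof is also quantitative. Suppose that $F$ is monotone, $S\neq\emptyset$, and $\|F(x)-F(y)\|\le H\|x-y\|^\nu$ for all $x,y$, where $H>0$ and $\nu\in(0,1]$. For $\epsilon\in(0,1]$, the two cases in the proof of Lemma 3.2 go through with

$$\eta=\left(\frac{(1-\rho)\epsilon}{\kappa H}\right)^{1/\nu},\qquad L=H\eta^{\nu-1}=O(\epsilon^{1-1/\nu}).$$

The derivation of (17) at index $i$ uses only the iterates $x^k,\dots,x^i$. So, until the residual norm first falls below $\epsilon$, every $s_i$ is at least a positive constant times $\epsilon^{1/\nu}$. Summing (7) shows that Algorithm 3.1 reaches $\|r(x^i)\|<\epsilon$ within $O(\epsilon^{-2/\nu})$ iterations. Bounds of this order are known for extragradient methods [3].
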